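# On Decreasing the Parameter of the Regularized Alternating Least Squares Algorithm: A Sharp Threshold for the Convergence of Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded iterates of the regularized alternating least squares (RALS) algorithm for third-order tensors are known to converge when the regularization parameter is fixed. In computations, however, the parameter is often decreased to zero. We determine exactly when the guarantee survives. For nonincreasing parameters $\lambda_n$, bounded iterates converge for every tensor, rank and starting point if and only if $\lambda_n$ decays more slowly than every power of $n$. For every other nonincreasing sequence, we construct a tensor and a specially chosen rank-two starting point for which the approximating tensors accumulate at every point of a closed curve. The factors stay bounded and every subproblem has a unique solution. For rank two and size $I\times I\times I$, the admissible exponent of decay is exponentially small in $I$.

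**Key words.** alternating least squares, decreasing regularization, Łojasiewicz inequality, tensor approximation

**AMS subject classifications.** 15A69, 65K10

## 1. Introduction

The approximation of a tensor $\mathcal T\in\mathbb R^{I\times J\times K}$ by $r$ rank-one terms is the problem

$$
\text{minimize}\quad \frac12\Big\|\mathcal T-\sum_{j=1}^r\mathbf a_j\circ\mathbf b_j\circ\mathbf c_j\Big\|_F^2
\quad\text{over }\ \mathbf a_j\in\mathbb R^I,\ \mathbf b_j\in\mathbb R^J,\ \mathbf c_j\in\mathbb R^K .
$$

The infimum need not be attained [7], so convergence theorems for this problem usually assume bounded factors.

The alternating least squares (ALS) algorithm [4, 9] minimizes over one factor matrix at a time. It converges for $r=1$ [17]. For larger $r$, local convergence holds under nondegeneracy or incoherence assumptions [16, 10]. The RALS algorithm [13, 12] adds a proximal term with weight $\lambda$ to each subproblem. Wang, Navasca and Kindermann [18] proved that, for fixed $\lambda>0$, every bounded RALS sequence converges to a critical point. The general theory of proximal block minimization [2, 19] also allows varying weights, provided that they stay away from zero.

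This leaves out the variants that performed best. In the experiments of [18], RALS is faster when $\lambda$ decreases monotonically to zero, and the authors list the understanding of this case among their open problems. A gain from a diminishing weight is also reported in [15]. It is therefore natural to ask how fast $\lambda$ may decrease before global convergence is lost. Block minimization can cycle for general objectives [14, 3], but those counterexamples are not analytic, whereas the tensor objective is a polynomial of a very special form.

In this paper we answer the question for all nonincreasing sequences $\lambda_n\ge0$. The convergence theorem of [18] remains true for all tensors, ranks and starting points if and only if $\lambda_n=n^{-o(1)}$. Thus $\lambda_n=1/\log(n+2)$ is admissible, while geometric decay and even $\lambda_n=(n+1)^{-1/1000}$ are not. The failure is not caused by the scaling or nonuniqueness of the factors, since the approximating tensors themselves have no limit. It is a worst-case statement: the tensor depends on the exponent of decay, and the starting point depends on the sequence $\lambda_n$. In the appendix we show that an admissible sequence tending to zero retains the local rate of ALS at a minimizer that is nondegenerate up to scaling.

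Sufficiency follows by adapting the Łojasiewicz argument of [1, 2, 18]. The main work is necessity, where we borrow three ideas. Repeated squaring produces very flat polynomials [11]. Gradient curves of a singular metric can spiral [8]. An indefinite quadratic form that decreases along a linear recurrence yields bounded solutions [5]. The new step is to make two coalescing rank-one terms generate such a singular metric inside RALS.

Section 2 fixes the notation and states the main theorem, and Section 3 proves sufficiency. Section 4 constructs the tensor, and Section 5 constructs the nonconvergent sequence. Section 6 lists the remaining questions.

## 2. The RALS algorithm with a decreasing parameter

Let $\mathbf x=(\mathbf A,\mathbf B,\mathbf C)$ be the triple of factor matrices with columns $\mathbf a_j,\mathbf b_j,\mathbf c_j$. Put

$$
\mathcal X(\mathbf x)=\sum_{j=1}^r\mathbf a_j\circ\mathbf b_j\circ\mathbf c_j,\qquad f(\mathbf x)=\tfrac12\|\mathcal T-\mathcal X(\mathbf x)\|_F^2 .
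$$

A *schedule* is a sequence $\lambda_0\ge\lambda_1\ge\dots\ge0$. A *RALS sequence* for this schedule is a sequence $\mathbf x^{(n)}$ with

$$
\begin{aligned}
\mathbf A^{(n+1)}&\in\arg\min_{\mathbf A}\ f(\mathbf A,\mathbf B^{(n)},\mathbf C^{(n)})+\tfrac12\lambda_n\|\mathbf A-\mathbf A^{(n)}\|_F^2,\\
\mathbf B^{(n+1)}&\in\arg\min_{\mathbf B}\ f(\mathbf A^{(n+1)},\mathbf B,\mathbf C^{(n)})+\tfrac12\lambda_n\|\mathbf B-\mathbf B^{(n)}\|_F^2,\\
\mathbf C^{(n+1)}&\in\arg\min_{\mathbf C}\ f(\mathbf A^{(n+1)},\mathbf B^{(n+1)},\mathbf C)+\tfrac12\lambda_n\|\mathbf C-\mathbf C^{(n)}\|_F^2 .
\end{aligned}\tag{2.1}
$$

One pass through (2.1) is a *sweep*. The zero schedule gives ALS. A subproblem has a unique solution if $\lambda_n>0$ or if the two fixed factors have full column rank. The first update is then

$$
\mathbf A^{(n+1)}=(\mathbf T_{(1)}\mathbf K+\lambda_n\mathbf A^{(n)})(\mathbf K^T\mathbf K+\lambda_n\mathbf I)^{-1},\qquad \mathbf K=\mathbf C^{(n)}\odot\mathbf B^{(n)},\tag{2.2}
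$$

where $\mathbf T_{(1)}$ is the first matricization and $\odot$ is the Khatri–Rao product. The other two updates are analogous.

**Theorem 2.1.** *For a schedule $(\lambda_n)$, the following are equivalent.*

1. *For every $\alpha>0$, we have $\lambda_n>n^{-\alpha}$ for all large $n$.*
2. *For every third-order tensor and every $r$, every bounded RALS sequence converges to a critical point of $f$.*
3. *For every third-order tensor and $r=2$, the tensors $\mathcal X(\mathbf x^{(n)})$ converge along every bounded RALS sequence whose subproblems all have unique solutions.*

Clearly (2) implies (3). Theorem 3.2 shows that (1) implies (2), and Theorem 5.3 shows that (3) implies (1).

## 3. Global convergence for slowly decreasing parameters

We use the following effective Łojasiewicz inequality.

**Proposition 3.1** (D'Acunto and Kurdyka [6]). *Let $f$ be a real polynomial of degree $k\ge2$ in $d$ variables, and let $\mathbf x^*$ be a critical point. Near $\mathbf x^*$,*

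$$
|f(\mathbf x)-f(\mathbf x^*)|^\theta\le C\|\nabla f(\mathbf x)\|,\qquad \theta=1-\frac1{k(3k-3)^{d-1}} .
$$

The inequality remains true for larger $\theta$, and it is trivial near a noncritical point. In our case $k=6$ and $d=r(I+J+K)$, so we may take $\theta=1-15^{-d}$.

**Theorem 3.2.** *Let $\alpha=15^{-r(I+J+K)}$. If a schedule satisfies $\lambda_n\ge cn^{-\alpha}$ for some $c>0$ and all large $n$, then every bounded RALS sequence converges to a critical point of $f$.*

*Proof.* Put $\theta=1-\alpha$, $\Delta_n=\mathbf x^{(n+1)}-\mathbf x^{(n)}$ and $f_n=f(\mathbf x^{(n)})-\lim_k f(\mathbf x^{(k)})$. The minimization in (2.1), its optimality conditions, and the Lipschitz continuity of $\nabla f$ on bounded sets give

$$
f_n-f_{n+1}\ge\tfrac12\lambda_n\|\Delta_n\|^2,\qquad \|\nabla f(\mathbf x^{(n)})\|\le C\|\Delta_n\|.\tag{3.1}
$$

If some $f_n$ vanishes, the sequence is eventually constant and we are done. Assume that all $f_n>0$.

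The set of cluster points is compact, and $f$ equals its limiting value there. Cover this set by finitely many neighborhoods on which the Łojasiewicz inequality holds. We obtain $f_n^\theta\le C\|\Delta_n\|$ for large $n$. By (3.1) and the convexity of $t^{1-2\theta}$,

$$
f_{n+1}^{1-2\theta}-f_n^{1-2\theta}\ge(2\theta-1)f_n^{-2\theta}(f_n-f_{n+1})\ge cn^{-\alpha}.
$$

Summation gives $f_n^{1-\theta}\le Cn^{-\beta}$, where $\beta=\alpha(1-\alpha)/(1-2\alpha)>\alpha$. By (3.1) and the concavity of $t^{1-\theta}$,

$$
\|\Delta_n\|\le Cn^\alpha f_n^{-\theta}(f_n-f_{n+1})\le Cn^\alpha\big(f_n^{1-\theta}-f_{n+1}^{1-\theta}\big).
$$

The sum of $\|\Delta_n\|$ over $2^j\le n<2^{j+1}$ is therefore at most $C2^{j(\alpha-\beta)}$. Hence the sequence converges, and its limit is critical by (3.1). ∎

## 4. Construction of the tensor

We construct a family of rank-two approximations that are almost critical. Along this family, the squared distance between the two columns of a factor is of order $s$. A very flat potential drives $s$ slowly to zero. An alternating part of the tensor then turns the approximation through an angle $\varphi$, with $|\mathrm d\varphi/\mathrm ds|$ of order $1/(s+\lambda)$. The total angle is infinite if $\lambda_n\le s$ infinitely often.

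### 4.1. The tensor and an invariant subspace

Fix an integer $m\ge1$ and put $N=2^m$. Let $\mathscr V$ be the space of dimension $2m+12$ with elements

$$
\mathbf v=(\mathbf u,\mathbf z,\mathbf y_+,\mathbf y_-),\qquad
\mathbf u=(t,p,q,a,b_+,b_-,w_1,\dots,w_m,c_1,\dots,c_m),\qquad \mathbf z,\mathbf y_\pm\in\mathbb R^2 .
$$

We call $(\mathbf u,\mathbf z)$ the *even* part and $(\mathbf y_+,\mathbf y_-)$ the *odd* part. Let $\bar{\mathbf v}$ denote $\mathbf v$ with its odd part negated. For a small $\omega>0$, to be fixed in Lemma 4.2, put

$$
\rho=|\mathbf z|^2+\omega|\mathbf u|^2,\qquad \sigma_\pm=|\mathbf y_\pm|^2,\qquad \sigma=\sigma_++\sigma_- .
$$

Give $\mathscr V$ the Euclidean norm $\|\mathbf v\|^2=\rho+\sigma$. Gradients, Hessians and transposes refer to this norm. In an orthonormal basis, a trilinear form on $\mathscr V$ is a tensor with $I=J=K=2m+12$.

Define

$$
h_\pm=\tfrac14(2t\pm z_2),\qquad k_\pm=2t\pm z_1,\qquad w_0=q,\qquad \Psi(p,q)=\tfrac12p^3+\tfrac32pq^2 .
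$$

Let $\mathcal P$ be the symmetric trilinear form with $\mathcal P(\mathbf v,\mathbf v,\mathbf v)=P(\mathbf v)$, where

$$
P=\Psi(p,q)+\tfrac12t^3+a(\rho-tp)+\sum_\pm b_\pm(\sigma_\pm-qh_\pm)+\sum_{i=1}^mc_i(tw_i-w_{i-1}^2).
$$

Define two more trilinear forms by

$$
\mathcal A(\mathbf v_1,\mathbf v_2,\mathbf v_3)=\sum_\pm\det\begin{pmatrix}k_\pm(\mathbf v_1)&k_\pm(\mathbf v_2)&k_\pm(\mathbf v_3)\\ \mathbf y_\pm(\mathbf v_1)&\mathbf y_\pm(\mathbf v_2)&\mathbf y_\pm(\mathbf v_3)\end{pmatrix},\qquad
\mathcal F(\mathbf v_1,\mathbf v_2,\mathbf v_3)=\prod_{i=1}^3w_m(\mathbf v_i).
$$

Our tensor is

$$
\mathcal T_m=2(\mathcal P+\mathcal A-\mathcal F).
$$

We take $r=2$ and consider factors of the form

$$
\mathbf A=(\mathbf v_1,\bar{\mathbf v}_1),\qquad \mathbf B=(\mathbf v_2,\bar{\mathbf v}_2),\qquad \mathbf C=(\mathbf v_3,\bar{\mathbf v}_3).\tag{4.1}
$$

Write $\rho_i=\rho(\mathbf v_i)$ and $\sigma_i=\sigma(\mathbf v_i)$, and define on $\mathscr V^3$

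$$
g=\tfrac12(\rho_1\rho_2\rho_3+\rho_1\sigma_2\sigma_3+\sigma_1\rho_2\sigma_3+\sigma_1\sigma_2\rho_3)-\mathcal P-\mathcal A .
$$

**Lemma 4.1.** *As long as all $\rho_i,\sigma_i$ are positive, the subproblems (2.1) have unique solutions and preserve the form (4.1). They amount to minimizing $g+\mathcal F+\frac12\mu_n\|\mathbf v_i-\mathbf v_i^{(n)}\|^2$ over $\mathbf v_i$, for $i=1,2,3$ in turn, where $\mu_n=\lambda_n/2$.*

*Proof.* The factors have full column rank, which gives uniqueness. Consider the isometry that applies the bar to all columns and exchanges the two columns of each factor. It preserves $f$, because $\mathcal T_m$ is unchanged when all three arguments are barred. Its fixed points are the triples (4.1). By uniqueness, each update preserves this set.

On this set,

$$
\langle\mathcal T_m,\mathcal X\rangle=4(\mathcal P+\mathcal A-\mathcal F),\qquad \|\mathcal X\|_F^2=2\prod_i(\rho_i+\sigma_i)+2\prod_i(\rho_i-\sigma_i).
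$$

Thus $f=\frac12\|\mathcal T_m\|_F^2+4(g+\mathcal F)$. The proximal term equals $\lambda_n\|\mathbf v_i-\mathbf v_i^{(n)}\|^2$, and division by $4$ gives the claim. ∎

### 4.2. A family of critical points of $g$

For small $s\ge0$ and angles $\varphi,\vartheta_+,\vartheta_-$, define $\mathbf v=\mathbf v(s,\varphi,\vartheta_+,\vartheta_-)$ by

$$
\begin{gathered}
t=1,\quad q=s,\quad p^3+3ps^2=1,\quad a=\tfrac32(p^2+s^2),\quad b_\pm=3ps,\quad w_i=s^{2^i},\quad c_i=0,\\
\mathbf z=R(\cos\varphi,\sin\varphi),\quad R=\sqrt{p-\omega|\mathbf u|^2},\quad
\mathbf y_\pm=\sqrt{sh_\pm}\,(\cos\vartheta_\pm,\sin\vartheta_\pm).
\end{gathered}\tag{4.2}
$$

Here $p$ and $R$ are smooth functions of $s$ alone, and $p(0)=1$. For small $\omega$ and $s$ we have $\frac12\le R\le1$, so $h_\pm\ge\frac14$ and $k_\pm\ge1$. Also $\rho=p$ and $\sigma=s$.

We include the scalings by setting

$$
\gamma(\xi)=(e^{\tau_1}\mathbf v,e^{\tau_2}\mathbf v,e^{\tau_3}\mathbf v),\qquad \tau_3=-\tau_1-\tau_2,
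$$

$$
\xi=(s,\varphi,\vartheta_+,\vartheta_-,\tau_1,\tau_2)\in\Omega=(0,\bar s]\times\mathbb R^3\times[-1,1]^2 .
$$

The same formulas define $\gamma$ on a neighborhood of $\Omega$. Note that $\mathcal F(\gamma(\xi))=s^{3N}$.

From now on, positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $m$, $\omega$ and $\lambda_0$. The number $\bar s$ is chosen small in terms of these constants.

Put $\Gamma=\gamma'(\xi)$ and $\mathbf H=\nabla^2g(\gamma(\xi))$. The first two derivatives of $\gamma$ are $O(s^{-3/2})$. The singular values of $\Gamma$ are at least $c\sqrt s$, because $\xi$ is recovered locally from $\gamma(\xi)$ by functions with gradients $O(s^{-1/2})$.

The function $g$ is invariant under cyclic shifts of its arguments. At $\tau=0$ we therefore have

$$
\mathbf H=\begin{pmatrix}\mathbf D&\mathbf E&\mathbf E^T\\ \mathbf E^T&\mathbf D&\mathbf E\\ \mathbf E&\mathbf E^T&\mathbf D\end{pmatrix},\qquad
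\tfrac12(\mathbf E^T-\mathbf E)=\mathcal A(\cdot,\cdot,\mathbf v).\tag{4.3}
$$

The second identity holds because $g+\mathcal A$ is symmetric and $\mathcal A$ is alternating. The block $\mathbf D$ multiplies even parts by $p^2+s^2$ and odd parts by $2ps$.

**Lemma 4.2.** *If $\omega$ and then $\bar s$ are small enough, then on $\Omega$ we have $\nabla g(\gamma(\xi))=0$ and $\ker\mathbf H=\operatorname{range}\Gamma$. Every nonzero eigenvalue of $\mathbf H$ has modulus at least $cs$.*

*Proof.* The scalings preserve $g$ and change $\mathbf H$ by a uniformly well-conditioned congruence, so we may assume $\tau=0$. By (4.3), $\mathbf H$ preserves the diagonal $\{(\mathbf e,\mathbf e,\mathbf e)\}$ and its orthogonal complement $Z=\{\mathbf e_1+\mathbf e_2+\mathbf e_3=0\}$. We treat them separately.

*The diagonal.* Let $G(\mathbf v)=g(\mathbf v,\mathbf v,\mathbf v)=\Psi(\rho,\sigma)-P(\mathbf v)$. Let $(\tilde a,\tilde b)$ be the mean of $\nabla\Psi$ on the segment from $(tp,tq)$ to $(\rho,\sigma)$. Since $h_++h_-=t$,

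$$
\begin{aligned}
G+\tfrac12={}&(t^3-1)\big(\Psi(p,q)-\tfrac12\big)+(\tilde a-a)(\rho-tp)\\
&+\sum_\pm(\tilde b-b_\pm)(\sigma_\pm-qh_\pm)-\sum_ic_i(tw_i-w_{i-1}^2).
\end{aligned}
$$

All $2m+8$ factors on the right vanish at (4.2). Hence $\nabla G=0$ there, and $\nabla g=0$ by cyclic symmetry. Moreover, $\nabla^2G=\mathbf J^T\mathbf W\mathbf J$, where $\mathbf J$ is the Jacobian of the factors and $\mathbf W$ is a symmetric signed permutation matrix.

The factors are smooth functions of $(\mathbf u,\rho,\varphi,\sigma_+,\sigma_-)$, including at $s=0$. At $s=0$, their Jacobian with respect to $t,p,\rho,\sigma_\pm,w_i,a,b_\pm,c_i$ is triangular with nonzero diagonal, once the factors are ordered accordingly. The Jacobian of $(\mathbf u,\rho,\varphi,\sigma_+,\sigma_-)$ with respect to $\mathbf v$ has full row rank and singular values at least $c\sqrt s$. Hence the same is true of $\mathbf J$.

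It follows that $\nabla^2G$ has nullity $4$, and its other eigenvalues have modulus at least $cs$. On the diagonal, $\mathbf H$ acts as $\frac13\nabla^2G$.

*The complement.* With $\mathbf E_0=\frac12(\mathbf E+\mathbf E^T)$, the quadratic form of $\mathbf H$ on $Z$ is

$$
\sum_{i=1}^3\mathbf e_i^T(\mathbf D-\mathbf E_0)\mathbf e_i-6\mathcal A(\mathbf e_1,\mathbf e_2,\mathbf v).\tag{4.4}
$$

We show that it has nullity at most $2$ at $s=0$. There the even and odd parts decouple. The odd part is $-6\sum_\pm k_\pm\det(\mathbf y_\pm(\mathbf e_1),\mathbf y_\pm(\mathbf e_2))$, which is nondegenerate. On even vectors,

$$
\mathbf D-\mathbf E_0=\mathbf I+\tfrac16\nabla^2P(\mathbf v)-2\mathbf v\mathbf v^T .
$$

It suffices to show that $6\mathbf I+\nabla^2P(\mathbf v)$ is nonsingular on even vectors. Then $\mathbf D-\mathbf E_0$ has nullity at most $1$ on them, and (4.4) has nullity at most $2$.

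Denoting the coordinates of an even vector $\mathbf e$ by dots, the quadratic form of $6\mathbf I+\nabla^2P(\mathbf v)$ is

$$
9\|\mathbf e\|^2+4\dot a\langle\mathbf v,\mathbf e\rangle+3(\dot t^2-\dot t\dot p+\dot p^2)-2\dot a(\dot t+\dot p)
+\Big[3\dot q^2-2\dot q\sum_\pm h_\pm\dot b_\pm+2\sum_i\dot c_i\dot w_i\Big].
$$

It splits into a form in $(\dot{\mathbf z},\dot t,\dot p,\dot a)$ and a form in the remaining coordinates.

As $\omega\to0$, the first form tends to one that is positive definite on $\dot a=0$, has no $\dot a^2$ term, and has nonzero cross terms with $\dot a$. The Schur complement in $\dot a$ is then negative, so the limit is nonsingular.

The matrix of the second form is $9\omega\mathbf I$ plus the matrix of the bracket. The bracket has eigenvalues $0$, $\pm1$ and $\frac12\big(3\pm\sqrt{9+4(h_+^2+h_-^2)}\big)$, and $h_+^2+h_-^2\ge\frac12$. Thus both forms are nonsingular for all $\varphi$ once $\omega>0$ is small. We fix such an $\omega$.

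By continuity and compactness, all but at most two eigenvalues of $\mathbf H|_Z$ stay away from zero for small $s$. The two scaling directions lie in $Z\cap\ker\mathbf H$ and account for these two. Hence $\mathbf H$ has nullity $6$. Differentiating $\nabla g(\gamma(\xi))=0$ gives $\mathbf H\Gamma=0$, which completes the proof. ∎

### 4.3. The motion along the family

For $0\le\mu\le\mu_0$, let $\mathbf M$ be $\mu\mathbf I$ plus the lower block triangular part of $\mathbf H$, including the diagonal. Put $\widehat{\mathbf M}=\Gamma^T\mathbf M\Gamma$. If $\mathbf H_{\rm diag}$ denotes the block diagonal part of $\mathbf H$, then

$$
\mathbf M+\mathbf M^T-\mathbf H=\mathbf H_{\rm diag}+2\mu\mathbf I\succeq cs\,\mathbf I,\qquad
\widehat{\mathbf M}+\widehat{\mathbf M}^T=\Gamma^T(\mathbf H_{\rm diag}+2\mu\mathbf I)\Gamma\succeq cs^2\mathbf I.\tag{4.5}
$$

We can therefore define a vector $\dot\xi=(\dot s,\dot\varphi,\dot\vartheta_+,\dot\vartheta_-,\dot\tau_1,\dot\tau_2)$, depending on $\xi$ and $\mu$, by

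$$
\widehat{\mathbf M}\dot\xi=-\nabla_\xi\,s^{3N}.\tag{4.6}
$$

Section 5 shows that $\dot\xi$ is the leading term of the displacement in one sweep.

**Lemma 4.3.** *Uniformly for $\xi\in\Omega$ and $0\le\mu\le\mu_0$,*

$$
cs^{3N+2}\le-\dot s\le Cs^{3N-1},\qquad \dot\varphi\asymp\frac{-\dot s}{s+\mu},\qquad |\dot\tau|\le C|\dot s| .
$$

*Proof.* After removing the scaling, tangent vectors have the form $(\mathbf e+\dot\tau_i\mathbf v)_{i=1}^3$, with $\mathbf e$ tangent to the family (4.2). On such vectors, $\widehat{\mathbf M}$ is the bilinear form given by the lower block triangular part of (4.3) plus $\mu\operatorname{diag}(e^{2\tau_i}\mathbf I)$.

*The scaling variables.* The gradient of $g$ in one block is a difference of two terms. They are homogeneous of degrees $2$ and $1$ in each other block, and both equal $\mathbf D\mathbf v$ at $(\mathbf v,\mathbf v,\mathbf v)$. Hence $\mathbf E\mathbf v=\mathbf E^T\mathbf v=\mathbf D\mathbf v$.

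The entries of $\widehat{\mathbf M}$ that couple $\tau$ to a direction $\mathbf e$ are therefore bounded combinations of $\langle\mathbf v,\mathbf e\rangle$ and $\langle\mathbf D\mathbf v,\mathbf e\rangle$. Since $\rho=p(s)$ and $\sigma=s$, these vanish for the three angular directions and are $O(1)$ for the direction $s$. The $\tau\tau$ block has symmetric part at least $c\mathbf I$ by (4.5), because $\langle\mathbf D\mathbf v,\mathbf v\rangle=1$. So the $\tau$ rows of (4.6) give $|\dot\tau|\le C|\dot s|$, and $\dot\tau$ does not occur in the angular rows.

*The angles.* Let $\mathbf e,\mathbf e'$ be tangent to (4.2). Since $(\mathbf D+\mathbf E+\mathbf E^T)\mathbf e'=0$, the corresponding entry of $\widehat{\mathbf M}$ is

$$
\tilde\mu\langle\mathbf e,\mathbf e'\rangle+\mathbf e^T(3\mathbf D+2\mathbf E^T+\mathbf E)\mathbf e'
=\mathbf e^T\big(\tilde\mu\mathbf I+\tfrac32\mathbf D\big)\mathbf e'+\mathcal A(\mathbf e,\mathbf e',\mathbf v),
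$$

where $\tilde\mu=\mu\sum_ie^{2\tau_i}$. The operator $\tilde\mu\mathbf I+\frac32\mathbf D$ multiplies even parts by a number $\beta_0\asymp1$ and odd parts by a number $\beta_1\asymp s+\mu$.

Expanding the determinants in polar coordinates gives

$$
\mathcal A(\cdot,\cdot,\mathbf v)=\sum_\pm\big(\tfrac12k_\pm\,\mathrm d\sigma_\pm-\sigma_\pm\,\mathrm dk_\pm\big)\wedge\mathrm d\vartheta_\pm
=\sum_\pm(\zeta_\pm\,\mathrm ds+s\chi_\pm\,\mathrm d\varphi)\wedge\mathrm d\vartheta_\pm .
$$

Here we used $\sigma_\pm=sh_\pm$, and

$$
\zeta_\pm=\tfrac12k_\pm h_\pm+O(s),\qquad \chi_\pm=\tfrac12k_\pm\partial_\varphi h_\pm-h_\pm\partial_\varphi k_\pm .
$$

The rows $\vartheta_\pm$ and $\varphi$ of (4.6) now read

$$
\beta_1sh_\pm\dot\vartheta_\pm=\zeta_\pm\dot s+s\chi_\pm\dot\varphi,\qquad
\beta_0R^2\dot\varphi+\beta_1\sum_\pm\frac{\partial_\varphi h_\pm}{4h_\pm}\dot\sigma_\pm+s\sum_\pm\chi_\pm\dot\vartheta_\pm=0,
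$$

where $\dot\sigma_\pm=(h_\pm+O(s))\dot s+O(s)\dot\varphi$. Eliminating $\dot\vartheta_\pm$ and using $\partial_\varphi(h_++h_-)=0$, we obtain

$$
\Big[\beta_0R^2+\frac s{\beta_1}\sum_\pm\frac{\chi_\pm^2}{h_\pm}+O(s)\Big]\dot\varphi
=-\frac1{\beta_1}\Big[\frac12\sum_\pm k_\pm\chi_\pm+O(s)\Big]\dot s .
$$

With $h_\pm=\frac14(2\pm R\sin\varphi)$ and $k_\pm=2\pm R\cos\varphi$, direct expansion gives

$$
\sum_\pm k_\pm\chi_\pm=R^2(1+\sin\varphi\cos\varphi)\ge\tfrac18 .
$$

Both brackets therefore lie between positive constants. This proves the assertion on $\dot\varphi$ and also gives $|\dot\vartheta_\pm|\le Cs^{-2}|\dot s|$.

*The speed.* Since $\dot\xi\ne0$, these bounds force $\dot s\ne0$. They also give $\|\Gamma\dot\xi\|\le Cs^{-3/2}|\dot s|$. The even part of $\Gamma\dot\xi$ has norm at least $c|\dot s|$, because $s=q/t$ in each block. By (4.5) and (4.6),

$$
c\dot s^2\le\dot\xi^T\widehat{\mathbf M}\dot\xi=-3Ns^{3N-1}\dot s\le Cs^{-3}\dot s^2 .
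$$

The bounds on $\dot s$ follow. ∎

## 5. Nonconvergence for all other schedules

The matrix $\mathbf H$ is indefinite, so we must prove that some RALS sequence stays near the family.

In this section, $O^*(X)$ denotes a quantity bounded by $Cs^{-\kappa}X$, where **the exponent $\kappa$ is an absolute constant, independent of $m$**. Only finitely many such exponents occur. Put $\varepsilon=s^N$. We take $m\ge m_0$, for an absolute constant $m_0$ so large that every $O^*(\varepsilon^{1/8})$ below tends to zero with $s$.

Define

$$
\Lambda=\widehat{\mathbf M}^{-1}\Gamma^T\mathbf M,\qquad \Pi=\Gamma\Lambda,\qquad \mathbf L=(\mathbf I-\Pi)(\mathbf I-\mathbf M^{-1}\mathbf H).
$$

Then $\Lambda\Gamma=\mathbf I$, the matrix $\Pi$ is a projector onto $\ker\mathbf H$, and $\Pi\mathbf L=0$. Block forward substitution gives $\mathbf M^{-1}=O(s^{-3})$, and (4.5) gives $\widehat{\mathbf M}^{-1}=O(s^{-2})$. Thus all these matrices and their first derivatives in $(\xi,\mu)$ are $O^*(1)$.

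Suppose that a sweep with parameter $\mu$ takes $\gamma(\xi)+\mathbf e$ to $\gamma(\xi)+\mathbf e+\Delta$. We write the result as $\gamma(\xi+\delta)+\mathbf e^+$ by defining

$$
\delta=\Lambda(\mathbf e+\Delta),\qquad \mathbf e^+=\gamma(\xi)+\mathbf e+\Delta-\gamma(\xi+\delta).
$$

**Lemma 5.1.** *Let $\xi\in\Omega$, $0\le\mu\le\mu_0$ and $\|\mathbf e\|\le\varepsilon^{7/4}$. Then the three subproblems have unique solutions, $\delta$ and $\mathbf e^+$ are continuous in $(\xi,\mathbf e)$, and $\delta=O^*(\varepsilon^{7/4})$. Moreover,*

$$
\delta=\dot\xi+\Lambda\mathbf e+O^*(\varepsilon^{7/2}),\qquad
\mathbf e^+=\mathbf L\mathbf e+O^*(\varepsilon^2),\qquad
\Lambda\mathbf e^+=O^*(\varepsilon^{7/2}).\tag{5.1}
$$

*Proof.* Within distance $\varepsilon^{3/2}$ of $\gamma(\xi)$, Lemma 4.1 applies and the Hessian of each subproblem is at least $cs\mathbf I$. In that ball, $\|\nabla\mathcal F\|\le C\varepsilon^2$, and $\|\nabla g\|$ is at most $C$ times the distance to $\gamma(\xi)$. Each block update therefore multiplies our bound on this distance by at most $C/s$. So all intermediate points lie within $O^*(\varepsilon^{7/4})$ of $\gamma(\xi)$. This gives uniqueness, continuity and the bound on $\delta$.

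Expanding $\nabla g$ about $\gamma(\xi)$ in the three optimality conditions gives

$$
\mathbf M\Delta+\mathbf H\mathbf e+\psi=O^*(\varepsilon^{7/2}),\tag{5.2}
$$

where $\psi_i$ is the gradient of $\mathcal F$ in block $i$ at the time of its update. Thus $\psi_i=\pi_i\nabla w_m$, where $\pi_i$ is the product of the other two $w_m$ coordinates. Since $\pi_i=e^{-\tau_i}\varepsilon^2+O^*(\varepsilon^{11/4})$, we have $\psi=O(\varepsilon^2)$ and

$$
\Gamma^T\psi=\sum_i\pi_i\nabla_\xi(e^{\tau_i}s^N)=\nabla_\xi s^{3N}+O^*(\varepsilon^{15/4}).
$$

Multiplying (5.2) by $\widehat{\mathbf M}^{-1}\Gamma^T$ gives the first formula in (5.1). Taylor expansion of $\gamma$ gives $\mathbf e^+=(\mathbf I-\Pi)(\mathbf e+\Delta)+O^*(\varepsilon^{7/2})$. The other two formulas follow from this, (5.2) and $\Lambda(\mathbf I-\Pi)=0$. ∎

Put $\mu_{-1}=\mu_0$ and $\nu_n=\mu_{n-1}-\mu_n$. Then $\nu_n\ge0$ and $\sum_n\nu_n\le\mu_0$. A subscript $n$ on a function of $(\xi,\mu)$ means evaluation at $(\xi_n,\mu_n)$. We write $\ell_n=-\dot s_n>0$.

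**Lemma 5.2.** *For every schedule there is a RALS sequence of the form (4.1), given by $\gamma(\xi_n)+\mathbf e_n$ with $\xi_n\in\Omega$ and $\|\mathbf e_n\|\le\varepsilon_n^{7/4}$, such that $\xi_{n+1}=\xi_n+\delta_n$ and*

$$
\tfrac12\ell_n-\nu_ns_n^2\le s_n-s_{n+1}\le\tfrac32\ell_n+\nu_ns_n^2,\qquad
\varphi_{n+1}-\varphi_n\ge\frac{c\,\ell_n}{s_n+\mu_n}-\nu_ns_n^2 .\tag{5.3}
$$

*Moreover, $s_k\le2s_n$ whenever $k\ge n$.*

*Proof.* We first construct the sequence up to a finite time $T\ge1$, using Brouwer's fixed point theorem.

*Step 1: the map.* Put $\xi_0=(\bar s/2,0,\dots,0)$. Given $\hat{\mathbf e}_0,\dots,\hat{\mathbf e}_T$ in the closed unit ball of $\mathscr V^3$, proceed recursively. Set $\mathbf e_n=\varepsilon_n^{7/4}\hat{\mathbf e}_n$, and compute $\delta_n$ and $\mathbf e_n^+$ as in Lemma 5.1. Let $\xi_{n+1}$ be $\xi_n+\delta_n$ with $s$ truncated at $\bar s$ and with $\tau_1,\tau_2$ truncated to $[-1,1]$. Since $\|\delta_n\|\le s_n/2$, we have $\xi_{n+1}\in\Omega$.

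Put $\mathbf r_n=\mathbf e_n^+-\mathbf L_n\mathbf e_n=O^*(\varepsilon_n^2)$. Let $U_n$ be the span of the eigenvectors of $\mathbf H_n$ with negative eigenvalues. By Lemma 4.2 and the connectedness of $\Omega$, this space has constant dimension and depends continuously on $\xi_n$. Consider the linear boundary value problem

$$
\mathbf d_{n+1}=\mathbf L_n\mathbf d_n+\mathbf r_n\quad(0\le n<T),\qquad \mathbf d_0\in(\mathbf I-\Pi_0)U_0,\qquad \mathbf d_T\perp U_T .\tag{5.4}
$$

We claim that it has a unique solution, and that $\|\mathbf d_n\|\le\varepsilon_n^{7/4}$ for all $n\le T$.

*Step 2: proof of the claim.* Define

$$
Q_n=\varepsilon_n^{-15/4}\big(\mathbf d_n^T\mathbf H_n\mathbf d_n+\|\Pi(\xi_n,\mu_{n-1})\mathbf d_n\|^2\big).
$$

The boundary conditions give $Q_0\le0\le Q_T$. For any $\mathbf d$, with $\mathbf d'=\mathbf M^{-1}\mathbf H\mathbf d$, (4.5) gives

$$
\mathbf d^T\mathbf H\mathbf d-(\mathbf L\mathbf d)^T\mathbf H(\mathbf L\mathbf d)
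=\mathbf d'^T(\mathbf M+\mathbf M^T-\mathbf H)\mathbf d'\ge cs\|\mathbf H\mathbf d\|^2 .
$$

Splitting $\mathbf d$ along $\ker\mathbf H_n$ and its orthogonal complement, Lemma 4.2 gives

$$
\|\mathbf d\|=O^*\big(\|\mathbf H_n\mathbf d\|+\|\Pi(\xi_n,\mu_{n-1})\mathbf d\|\big).
$$

Also $\Pi(\xi_n,\mu_n)\mathbf L_n=0$. Finally, replacing $\xi_{n+1}$ by $\xi_n$ in the definition of $Q_{n+1}$, including in its weight, changes it by $\varepsilon_n^{-15/4}O^*(\varepsilon_n^{7/4})\|\mathbf d_{n+1}\|^2$. These four facts and Young's inequality give an absolute $\kappa$ such that

$$
Q_{n+1}-Q_n\le\varepsilon_n^{-15/4}\big(-cs_n^\kappa\|\mathbf d_n\|^2+Cs_n^{-\kappa}\|\mathbf r_n\|^2\big).\tag{5.5}
$$

This holds for arbitrary right-hand sides $\mathbf r_n$ in (5.4). If they all vanish, then (5.5) and $Q_0\le0\le Q_T$ force all $\mathbf d_n$ to vanish. Problem (5.4) has $\dim U_0$ free parameters and equally many terminal conditions. It therefore has a unique solution, which depends continuously on the data.

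Suppose that $Q_{n+1}\ge Q_n$. Then (5.5) and (5.4) give $\mathbf d_n,\mathbf d_{n+1}=O^*(\varepsilon_n^2)$. Hence $|Q_n|$ and $|Q_{n+1}|$ are $O^*(\varepsilon_n^{1/4})$, and so at most $1$. Since $Q_0\le0$, a positive maximum of $Q$ occurs at the end of such a step. Since $Q_T\ge0$, a negative minimum occurs at the beginning of one. Thus $|Q_n|\le1$ for all $n$.

Now (5.5) gives $\mathbf d_n=O^*(\varepsilon_n^{15/8})$ for $n<T$, and (5.4) gives the same for $n=T$. This proves the claim, with no dependence on $T$.

*Step 3: the fixed point.* The map $(\hat{\mathbf e}_n)\mapsto(\varepsilon_n^{-7/4}\mathbf d_n)$ is a continuous map of a product of closed balls into itself. At a fixed point we have $\mathbf e_{n+1}=\mathbf e_n^+$ and $\Lambda_0\mathbf e_0=0$. The last formula in (5.1) and the bounds on the derivatives of $\Lambda$ give

$$
\Lambda_n\mathbf e_n=O^*\big(\varepsilon_n^{7/2}+\nu_n\varepsilon_n^{7/4}\big).
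$$

The first formula in (5.1) then gives

$$
\|\delta_n-\dot\xi_n\|\le s_n^{3N+3}+\nu_ns_n^2 .
$$

By Lemma 4.3, the untruncated update satisfies (5.3), and it changes $\tau$ by at most $C\ell_n+\nu_ns_n^2$.

*Step 4: no truncation occurs.* Consider the untruncated updates up to and including the first step at which a truncation would occur. They satisfy $s_{n+1}\le(1+\nu_n\bar s)s_n$. Hence $s_k\le e^{\mu_0\bar s}s_n\le2s_n$ for $k\ge n$, and in particular $s_k\le\bar s$. Summing (5.3) gives $\sum\ell_n\le C\bar s$, so $|\tau|\le C\bar s<1$. No truncation is therefore needed, and $\gamma(\xi_n)+\mathbf e_n$ is a RALS sequence for $n\le T$.

For each fixed $n$, the pairs $(\xi_n,\mathbf e_n)$ obtained for different $T$ lie in a compact set on which $s_n\ge2^{-n}s_0$. A diagonal subsequence as $T\to\infty$, together with the continuity in Lemma 5.1, gives the infinite sequence. ∎

**Theorem 5.3.** *Let $m\ge m_0$, and let a schedule satisfy $\lambda_n\le n^{-2^{-m}}$ for infinitely many $n$. For the tensor $\mathcal T_m$, with $I=J=K=2m+12$ and $r=2$, there is a starting point such that:*

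1. *every subproblem has a unique solution;*
2. *the RALS sequence is bounded;*
3. *the cluster points of $\mathcal X(\mathbf x^{(n)})$ form a simple closed curve.*

*Proof.* Take the sequence of Lemma 5.2. It has properties (1) and (2). Summing (5.3) gives $\sum\ell_n<\infty$. Since $\ell_n\ge cs_n^{3N+2}$, it follows that $s_n\to0$.

This convergence is slow. By (5.3) and Lemma 4.3,

$$
s_{n+1}\ge s_n\big(1-Cs_n^{3N-2}-\nu_ns_n\big).
$$

The numbers $S_n=s_n^{-(3N-2)}$ therefore satisfy $S_{n+1}\le(1+C\nu_n)S_n+C$. Since $\sum\nu_n<\infty$, we get $S_n\le C(S_0+n)$. Hence $s_n\ge n^{-1/N}$ for all large $n$. By the hypothesis on the schedule, $\mu_n\le s_n$ for infinitely many $n$.

Fix a large $n$ of this kind. For all $k\ge n$ we have $s_k+\mu_k\le3s_n$. Summing (5.3) over $k\ge n$ gives

$$
s_n\le\frac32\sum_{k\ge n}\ell_k+4\mu_0s_n^2 ,
$$

so $\sum_{k\ge n}\ell_k\ge s_n/2$. Therefore

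$$
\sum_{k\ge n}\frac{\ell_k}{s_k+\mu_k}\ge\frac16 .
$$

Since this holds for infinitely many $n$, the series diverges. By (5.3), $\varphi_n\to\infty$. On the other hand, $\varphi_{n+1}-\varphi_n=O^*(\varepsilon_n^{7/4})\to0$. So every angle is a cluster point of $\varphi_n$ modulo $2\pi$.

Let $\mathbf v_\varphi$ be the vector (4.2) at $s=0$. Its odd part vanishes, and

$$
\mathcal X(\mathbf x^{(n)})=2\,\mathbf v_{\varphi_n}\circ\mathbf v_{\varphi_n}\circ\mathbf v_{\varphi_n}+o(1).
$$

The map $\varphi\mapsto2\,\mathbf v_\varphi\circ\mathbf v_\varphi\circ\mathbf v_\varphi$ is continuous and injective on the circle. Its image is the set of cluster points. ∎

*Proof of Theorem 2.1.* Only the implication from (3) to (1) remains. If (1) fails, then $\lambda_n\le n^{-\alpha}$ for some $\alpha>0$ and infinitely many $n$. Theorem 5.3, with any $m\ge m_0$ such that $2^{-m}\le\alpha$, shows that (3) fails. ∎

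The example extends to every $r>2$. Add $r-2$ new coordinates to each mode. Add the cubes of the new unit vectors to the tensor, and use these vectors as the new columns of each factor. By (2.2), the new columns stay fixed and do not affect the first two.

The growth of the dimension as $\alpha\to0$ is unavoidable, and our construction has the right order.

**Corollary 5.4.** *Let $r=2$, $I=J=K$ and $\lambda_n=(n+1)^{-\alpha}$ with $\alpha>0$.*

1. *If $\alpha\le15^{-6I}$, then every bounded RALS sequence converges.*
2. *If $I\ge2m_0+12$ and $\alpha\ge2^{7-I/2}$, then for some tensor and starting point the RALS sequence is bounded and its approximating tensors do not converge.*

*In particular, the smallest $I$ admitting a bounded nonconvergent sequence is of order $\log(1/\alpha)$ as $\alpha\to0$.*

*Proof.* Part (1) follows from Theorem 3.2. For part (2), apply Theorem 5.3 with $m=\lfloor(I-12)/2\rfloor$. If $I$ is odd, pad the tensor and the factors with zeros. ∎

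## 6. Conclusions and future outlook

For nonincreasing parameters, the global convergence of bounded RALS sequences on all third-order tensors holds exactly when the parameters decay more slowly than every power. Beyond this threshold, even the approximating tensors can fail to converge, already at rank two. Schedules such as $1/\log(n+2)$ keep the global guarantee. By Appendix A, they also retain the local rate of ALS at minimizers that are nondegenerate up to scaling.

Our nonconvergent sequences follow a family of saddle points of $g$ and start at specially chosen points. We do not know whether the threshold is the same when convergence is required only for almost every starting point. The exact base of the exponential in Corollary 5.4 is also open. Finally, Theorem 2.1 concerns schedules fixed in advance, and it would be useful to have a similar characterization of rules that choose $\lambda_n$ from the iterates.

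## Appendix A. Local convergence rate for vanishing parameters

Let $\mathbf x^*$ be a local minimizer of $f$ with no zero column. In this appendix $\mathbf H=\nabla^2f(\mathbf x^*)$, and $\mathbf M$ is its lower block triangular part. The column scalings that preserve each rank-one term give $2r$ null directions of $\mathbf H$. Following [16], we call $\mathbf x^*$ *nondegenerate up to scaling* if they span $\ker\mathbf H$.

In this case no nonzero null vector lies in a single block, so $\mathbf M$ is invertible. The local convergence factor $q_{\rm ALS}$ of ALS is the spectral radius of $\mathbf I-\mathbf M^{-1}\mathbf H$ modulo $\ker\mathbf H$, and $q_{\rm ALS}<1$ [16].

**Theorem A.1.** *If $\lambda_n\to0$ and a RALS sequence converges to such a minimizer $\mathbf x^*$, then*

$$
\limsup_{n\to\infty}\|\mathbf x^{(n)}-\mathbf x^*\|^{1/n}\le q_{\rm ALS}.
$$

*Proof.* The optimality conditions and the mean value theorem give

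$$
(\mathbf M+o(1))\Delta_n=-\nabla f(\mathbf x^{(n)}),\qquad
\nabla f(\mathbf x^{(n+1)})=\nabla f(\mathbf x^{(n)})+(\mathbf H+o(1))\Delta_n .
$$

The gradient at $\mathbf x^{(n)}$ is orthogonal to the space of scaling directions there, and these spaces converge to $\ker\mathbf H$. Let $\mathbf g_n$ be the orthogonal projection of the gradient onto $\operatorname{range}\mathbf H$. Then $\nabla f(\mathbf x^{(n)})=\mathbf g_n+o(\|\mathbf g_n\|)$, and hence

$$
\mathbf g_{n+1}=(\mathbf I-\mathbf H\mathbf M^{-1})\mathbf g_n+o(\|\mathbf g_n\|).
$$

Since $(\mathbf I-\mathbf H\mathbf M^{-1})\mathbf H=\mathbf H(\mathbf I-\mathbf M^{-1}\mathbf H)$, this matrix has spectral radius $q_{\rm ALS}$ on $\operatorname{range}\mathbf H$. For any $q\in(q_{\rm ALS},1)$, a suitable norm gives $\|\mathbf g_n\|=O(q^n)$. Thus $\|\Delta_n\|=O(q^n)$, and summing the tail proves the claim. ∎
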